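# EXACT FACTORIZATION OF NONSINGULAR INTEGER MATRICES INTO ELEMENTARY MATRICES WITH NEARLY OPTIMAL WORST-CASE BIT LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-preserving LU factorizations are exact, but their entries are subdeterminants, so the factors can be $n$ times longer than the matrix. This paper shows that an exact integer factorization need not be long. Every nonsingular $n\times n$ integer matrix with entries of magnitude at most $\sigma$ is a product of elementary integer matrices (row additions and row scalings) whose multipliers have $\mathcal O(n^2\log n\log(n\sigma))$ bits in total. Given a tree decomposition of the column intersection graph with bags of size at most $w$, where $w\ge2$, the total is $\mathcal O(nw\log n\log w\log(n\sigma))$. Both bounds are optimal in the worst case up to a power of $\log n$. The factorizations can be found in deterministic polynomial time, or by a Las Vegas algorithm in $\tilde{\mathcal O}(n^4\log 2\sigma)$ and $\tilde{\mathcal O}(nw^3\log 2\sigma)$ expected bit operations, respectively. As a consequence, for $n\ge3$ and the elementary generators of $\mathrm{SL}_n(\mathbb Z)$, the best constant in the Lubotzky–Mozes–Raghunathan bound on word length is $n^2$ up to logarithmic factors.

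**Key words.** exact factorizations, integer-preserving Gaussian elimination, elementary matrices, bit length, sparse matrix algorithms, word metric

**AMS subject classifications.** 15A23, 15B36, 65F05, 65F50, 68W30, 20F65

## 1. Introduction.

Exact linear programming solvers certify a basis by factoring it without roundoff error. The roundoff-error-free (REF) LU factorization [7] does this in integer arithmetic, by way of integer-preserving Gaussian elimination (IPGE) [1, 6]. Lourenco, Escobedo, Moreno-Centeno, and Davis [17] developed its sparse version, SLIP LU. They showed that its cost is, up to logarithmic factors, at most the number of arithmetic operations times the largest bit length $\beta_{\max}$ of an entry.

Their result removes the overhead of handling sparsity and leaves the factor $\beta_{\max}$. IPGE entries are subdeterminants, so $\beta_{\max}$ can be of order $n\log\sigma$, where $\sigma$ bounds the entries of $A$. A dense matrix of about $n^2\log\sigma$ bits can therefore have factors of about $n^3\log\sigma$ bits. This paper asks whether that expansion is inherent in integer-preserving elimination: if all integer row operations are allowed, how many bits must their multipliers contain?

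For matrices of determinant one, the question is also a basic one in group theory. Lubotzky, Mozes, and Raghunathan [18] proved that, for $n\ge3$, such a matrix can be reduced to the identity by $\Gamma_n\log2\sigma$ additions and subtractions of rows, where $\Gamma_n$ depends only on $n$. Riley's constructive proof [20] gives $\Gamma_n=\mathcal O(n^n)$. Kassabov and Riley [15] obtained quadratic dependence on $n$ over $\mathbb Z/k\mathbb Z$ and noted that entry growth spoils their method over $\mathbb Z$. Indeed, naive integer elimination can create entries of exponential length [8]. Carter and Keller [4] showed that $\mathcal O(n^2)$ row operations suffice if the size of the multipliers is ignored.

Polynomial bounds on the total length of the multipliers can be extracted from Hermite form algorithms [14, 22]. However, these algorithms use at least on the order of $n^2$ multipliers and bound each of them in terms of subdeterminants. To our knowledge, no bound with subcubic dependence on $n$ was previously known.

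There do exist short formulas for the *inverse* of a matrix. They include the lifting expansion of Pauderis and Storjohann [19], the outer product formula for the fractional part of the inverse [23, 2], and the product formula of Jeannerod and Villard for generic polynomial matrices [13]. They do not express $A$ as a product of elementary integer matrices.

This paper makes four contributions. First, it factors every nonsingular integer matrix into elementary integer matrices of total multiplier length $\mathcal O(n^2\log n\log(n\sigma))$ (Theorem 3.1). Second, when the column intersection graph has a given tree decomposition with bags of size at most $w$, it replaces one factor $n$ by $w\log w$ (Theorem 4.1). Third, it shows that both bounds are optimal in the worst case up to logarithmic factors (Theorem 5.1). Finally, it places the best constant $\Gamma_n$ between $\Omega(n^2/\log n)$ and $\mathcal O(n^2\log^2n)$ (Corollary 5.2).

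The main idea is to round a rational block LU factorization to an integer one and to measure the rounding error by its *rank*. After a cheap preparation of a unimodular matrix, every Schur complement in its recursive block factorization differs from a unimodular matrix by rank at most two. The errors have long entries, but an error of bounded rank is described by a few vectors. Each Schur complement is rounded directly from the prepared matrix, so neither ranks nor bit lengths accumulate.

The paper proceeds as follows. Section 2 collects the background. Sections 3 and 4 derive the dense and the sparse factorization, respectively. Section 5 proves the lower bound and discusses consequences, and section 6 concludes.

## 2. Preliminaries.

Subsection 2.1 defines the factorizations studied here. Subsections 2.2–2.4 give the required facts on subdeterminants, greatest common divisors, and Hermite forms.

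Logarithms are to base 2, and $\sigma\ge1$ is an integer. We take $n\ge2$ in bounds that contain $\log n$. A square integer matrix is *unimodular* if its determinant is $\pm1$.

We write $\tilde{\mathcal O}(T)$ for $T(\log T)^{\mathcal O(1)}$. An object is *computable at cost $T$* if a randomized algorithm that never errs finds it in $\tilde{\mathcal O}(T)$ expected bit operations, and a deterministic algorithm finds it in time polynomial in $T$. Arithmetic operations, extended gcds, and Euclidean quotient sequences for $B$-bit integers are computable at cost $B$ [21]. Randomness enters only through Lemma 2.4.

**2.1. Elementary matrices and product forms.** Let $c$ be a nonzero integer. For $i\ne j$, the *row addition* $E_{i,j}(c)$ is the identity matrix with $c$ in position $(i,j)$. The *scaling* $D_i(c)$ is the identity matrix with $c$ in position $(i,i)$. A scaling is *proper* if $|c|>1$. Row additions and scalings are called *elementary*.

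DEFINITION 2.1. *The* weight *of $E_{i,j}(c)$ or $D_i(c)$ is $1+\log|c|$. A* product form *of $A$ is a factorization $A=F_1F_2\cdots F_s$ into elementary matrices. Its weight is the sum of the weights of its factors.*

A product form is an integer-preserving elimination: applying $F_1^{-1},\dots,F_t^{-1}$ to $A$ leaves the integer matrix $F_{t+1}\cdots F_s$, so every division is exact. Including the indices, it can be stored in $\mathcal O(\log n)$ bits per unit of weight.

Transposing a product form preserves its weight, and so does inverting the product form of a unimodular matrix. A row interchange is a sign change times $E_{i,j}(1)E_{j,i}(-1)E_{i,j}(1)$. Thus permutation matrices have product forms of weight $\mathcal O(n)$.

A nonsingular upper triangular integer matrix $H$ equals $H_n\cdots H_1$, where $H_j$ is the identity with column $j$ replaced by $H(:,j)$. Moreover, $H_j=D_j(h_{j,j})\prod_{i<j}E_{i,j}(h_{i,j})$, with trivial factors omitted. Hence a nonsingular triangular matrix has a product form with one factor for each entry in which it differs from the identity. We call this its *entrywise form*.

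The next lemma, due to [18] and made explicit in [20], relates weight to the number of additions and subtractions of rows.

LEMMA 2.2 ([18, 20]). *If $n\ge3$, then $E_{i,j}(c)$ is a product of $\mathcal O(1+\log|c|)$ row additions with multipliers $\pm1$. The implied constant is absolute.*

**2.2. IPGE and subdeterminants.** For an integer matrix $X$, let $\beta(X)$ be the logarithm of the largest magnitude of a minor of $X$, where the empty minor equals 1. Under any pivot order, every IPGE entry is a minor [1, 6]. Thus IPGE triangularizes or inverts a matrix $X$ with at most $m$ rows and columns using $\mathcal O(m^3)$ operations on integers of $\mathcal O(1+\beta(X))$ bits.

LEMMA 2.3. *Passing to a submatrix does not increase $\beta$. Transposition and padding with an identity block do not change it. In addition, the following hold.*

1. *If $X$ has $k$ columns, then $\beta(XY)\le\beta(X)+\beta(Y)+k$.*
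2. *If $X$ is unimodular, then $\beta(X^{-1})=\beta(X)$.*
3. *If stacking $X$ on $Y$ gives a matrix $Z$ with $r$ rows, then $\beta(Z)\le\beta(X)+\beta(Y)+r$.*
4. *If $X$ has $r$ rows and entries of magnitude at most $\sigma$, then $\beta(X)\le r\log(\sigma\sqrt r)$.*

The four items follow from the Cauchy–Binet formula, Jacobi's identity for complementary minors, the Laplace expansion, and Hadamard's inequality, respectively.

**2.3. Greatest common divisors with small multipliers.** The following is a variant of Storjohann's solution of the modulo $N$ extended gcd problem [22].

LEMMA 2.4. *There is an absolute constant $\kappa_0$ with the following property. Let $N\neq0$, $a_1,\dots,a_m$, and $\delta_1,\dots,\delta_m$ be integers of at most $B$ bits, where $B\ge\log2m$. There are integers $c_1=1,c_2,\dots,c_m$ between $0$ and $(2+\log|N|)^{\kappa_0}$ such that*

$$\gcd\Big(N,\sum_jc_ja_j\Big)=\gcd(N,a_1,\dots,a_m),$$

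*and such that $\sum_jc_j\delta_j\ne0$ unless every $\delta_j$ is zero. They are computable at cost $mB$.*

The proof is given in Appendix A.

**2.4. Hermite form.** An integer matrix $F$ of full row rank factors uniquely as $F=UH$, where $U$ is unimodular and $H$ is in *Hermite form*. That is, $H$ is in row echelon form, its pivots are positive, and the entries above a pivot are nonnegative and smaller than that pivot.

LEMMA 2.5. *Let $F\in\mathbb Z^{r\times q}$ have rank $r$, and let $\Delta$ be the largest magnitude of its $r\times r$ minors. Let $F=UH$ as above, and let $H_0$ consist of the pivot columns of $H$. Then*

$$\beta(H)\le\log\Delta+r\log2r,\qquad\beta(U)\le\beta(F)+r\log2r,$$

*and the entrywise form of $H_0$ has weight at most $2r\log\Delta$. The matrices $U$ and $H$ are computable at cost $q^3(\beta(F)+r\log2r)$.*

The proof is given in Appendix B.

## 3. Short product forms of dense matrices.

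This section proves the main result of the paper.

THEOREM 3.1. *Let $A\in\mathbb Z^{n\times n}$ be nonsingular, and let an integer $B\ge\beta(A)+n\log2n$ be given. Then $A$ has a product form of weight $\mathcal O(nB\log2n)$ with at most $n$ proper scalings, and this form is computable at cost $n^3B$.*

*In particular, if the entries of $A$ have magnitude at most $\sigma$, the weight is $\mathcal O(n^2\log n\log(n\sigma))$ and the cost is $n^4\log2\sigma$.*

Subsections 3.1 and 3.2 factor two special kinds of matrices. Subsection 3.3 prepares a unimodular matrix, and subsection 3.4 rounds its Schur complements. Subsection 3.5 assembles the proof, and subsection 3.6 explains how to solve linear systems with the result.

**3.1. Shears.** For disjoint index sets $\mathcal I$ and $\mathcal J$, the *shear* $T_{\mathcal I,\mathcal J}(Y)$ is the identity with the integer matrix $Y$ in block $(\mathcal I,\mathcal J)$. Its entrywise form may spend $\beta(Y)$ bits on every entry. The next lemma spends about that much on every row and column. Its splitting of long integers into digits is related to partial linearization [10, 2].

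LEMMA 3.2. *Let $Y\in\mathbb Z^{p\times q}$, $m=p+q$, and $r=\min(p,q)$, and let $B\ge\beta(Y)+r\log2m$ be given. Then $T_{\mathcal I,\mathcal J}(Y)$ has a product form of weight $\mathcal O(mB)$ that uses only indices in $\mathcal I\cup\mathcal J$. It is computable at cost $m^3B$.*

*Proof.* By transposition, assume $p\ge q$. If $p=1$, one factor suffices. Otherwise split $\mathcal I$ into two halves, each with at least $r/3$ indices. The shear is the product of the shears of the two halves. It therefore suffices to treat one half, again denoted $\mathcal I$ and $Y$, while using the indices of the other half as workspace.

*Step 1: Extract the large part of $Y$.* Set $\lambda=\lceil6B/r\rceil$ and $\theta=2^\lambda$. Apply exact rational Gaussian elimination with complete pivoting to $Y$, and stop when all remaining entries have magnitude less than $\theta$. If the pivots are $\pi_1,\dots,\pi_t$, this gives

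$$Y=\sum_{j=1}^t\mathbf f_j\mathbf g_j^T+Y',\qquad\|\mathbf f_j\|_\infty\le|\pi_j|,\quad\|\mathbf g_j\|_\infty\le1,$$

where the entries of $Y'$ have magnitude less than $\theta$.

Let $k_j=1+\lfloor\log|\pi_j|/\lambda\rfloor$, so that $|\pi_j|<\theta^{k_j}$. Each $|\pi_j|$ is at least $\theta$, and the product of the pivots is a minor of $Y$ up to sign. Hence

$$k:=\sum_jk_j\le\frac2\lambda\sum_j\log|\pi_j|\le\frac{2B}{\lambda}\le\frac r3. \tag{1}$$

*Step 2: Split it into digits.* Let $[\,\cdot\,]$ denote entrywise truncation toward zero. Write $[\mathbf f_j]=\sum_{i=0}^{k_j-1}\theta^i\mathbf p_{j,i}$ with integer vectors satisfying $\|\mathbf p_{j,i}\|_\infty\le\theta-1$. Put $\mathbf w_{j,i}=[\theta^i\mathbf g_j]$. Then

$$\mathbf f_j\mathbf g_j^T-\sum_i\mathbf p_{j,i}\mathbf w_{j,i}^T=(\mathbf f_j-[\mathbf f_j])\mathbf g_j^T+\sum_i\mathbf p_{j,i}(\theta^i\mathbf g_j-\mathbf w_{j,i})^T,$$

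and the entries of this matrix have magnitude at most $k_j\theta$.

Let $P$ have the $k$ columns $\mathbf p_{j,i}$, and let $W$ have the corresponding rows $\mathbf w_{j,i}^T$. Then $Z=Y-PW$ is an integer matrix with entries of magnitude at most $(k+1)\theta\le\theta^2$.

The vectors $\mathbf w_{j,0}$ and $\mathbf w_{j,i}-\theta\mathbf w_{j,i-1}$ have entries of magnitude less than $\theta$. Taking them as the rows of $Q$, we have $LW=Q$, where $L$ is unit lower bidiagonal with subdiagonal entries $0$ and $-\theta$. Therefore

$$Y=Z+PL^{-1}Q,$$

and $Z$, $P$, $L$, $Q$ together have $\mathcal O(mr)$ entries of $\mathcal O(\lambda)$ bits each.

*Step 3: Multiply by a commutator.* By (1), the workspace contains a set $\mathcal K$ of $k$ indices. Let $L_{\mathcal K}$ be the identity with $L$ in block $(\mathcal K,\mathcal K)$. Block multiplication gives

$$T_{\mathcal I,\mathcal J}(Y)=T_{\mathcal I,\mathcal J}(Z)\,T_{\mathcal I,\mathcal K}(P)\,T_{\mathcal K,\mathcal J}(W)\,T_{\mathcal I,\mathcal K}(-P)\,T_{\mathcal K,\mathcal J}(-W),$$

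$$T_{\mathcal K,\mathcal J}(\pm W)=L_{\mathcal K}^{-1}\,T_{\mathcal K,\mathcal J}(\pm Q)\,L_{\mathcal K}.$$

Use the entrywise forms of the shears of $Z$, $\pm P$, and $\pm Q$, the entrywise form of $L_{\mathcal K}$, and the inverse of that form. The total weight is $\mathcal O(mr\lambda)=\mathcal O(mB)$.

When Step 1 is carried out by IPGE, the construction takes $\mathcal O(m^3)$ operations on integers of $\mathcal O(B)$ bits. $\square$

**3.2. Corrections of bounded rank.** The rounding errors of subsection 3.4 are repaired with the following lemma.

LEMMA 3.3. *Fix a constant $r$. Let $W\in\mathbb Z^{m\times m}$ be unimodular with $\operatorname{rank}(W-I)\le r$ and entries of at most $B$ bits, where $B\ge\log2m$. Then $W$ has a product form of weight $\mathcal O(mB)$, computable at cost $m^3B$.*

The proof is given in Appendix C.

**3.3. Preparing the leading blocks.** Let $G_k$ denote the leading $k\times k$ block of a matrix $G$. The leading blocks of a unimodular matrix may be far from unimodular. The next lemma brings each of them to within one column of a unimodular matrix. Storjohann [22] uses small gcd multipliers in a similar way to prepare a matrix for triangularization.

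LEMMA 3.4. *Let $U\in\mathbb Z^{n\times n}$ be unimodular, $n\ge2$, and let $B\ge\beta(U)+n\log2n$. There is a unit upper triangular integer matrix $C$ with entries of $\mathcal O(B/n)$ bits such that $G=CU$ has the following properties for $k=1,\dots,n$.*

1. *$G_k$ is nonsingular.*
2. *There is a unimodular matrix $\hat G_k$ that agrees with $G_k$ outside its last column and satisfies $\beta(\hat G_k)=\mathcal O(B)$.*

*One may take $\hat G_1=(1)$ and $\hat G_n=G$. The matrices $C$, $\hat G_k$, and $\hat G_k^{-1}$, for all $k$, are computable at cost $n^3B$.*

*Proof.* Start with $G=U$. We finalize the rows in order, each by adding to it multiples of later rows. Those later rows are still rows of $U$, so the multipliers are the entries of $C$. If $g_{1,1}=0$, add to row 1 a row whose first entry is nonzero. This settles $k=1$.

*Step 1: From $k$ to $k+1$.* Suppose that $k<n$, that $\rho^k=\det G_k\ne0$, and that $\hat G_k$ has been found. The matrix $\hat G_k^{-1}G_k$ is the identity except for its last column $\mathbf u$, and $u_k=\pm\rho^k$. Let $\mathbf v=(-u_1,\dots,-u_{k-1},1)^T$. Modulo a prime dividing $\rho^k$, the kernel of $G_k$ is spanned by $\mathbf v$. Modulo any other prime, it is zero.

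For $j>k$, put $a_j=G(j,1{:}k)\,\mathbf v$. The first $k$ columns of $G$ are independent modulo every prime, so $\gcd(\rho^k,a_{k+1},\dots,a_n)=1$. Let $\delta_j$ be the minor of $G$ in rows $1,\dots,k,j$ and columns $1,\dots,k+1$. These columns are independent and $\rho^k\ne0$, so some $\delta_j$ is nonzero.

Apply Lemma 2.4 with $N=\rho^k$. Replace row $k+1$ by the resulting combination of rows $k+1,\dots,n$, in which row $k+1$ has coefficient 1. Both $a_j$ and $\delta_j$ are linear in row $j$. Hence now $\det G_{k+1}\ne0$ and $\gcd(\rho^k,a_{k+1})=1$.

The latter condition says that $G(1{:}k+1,1{:}k)$ has rank $k$ modulo every prime. Thus the cofactors $y_1,\dots,y_{k+1}$ of the last column of $G_{k+1}$ have gcd 1, and $y_{k+1}=\rho^k$. Choose $z_1,\dots,z_k$ with $0\le z_i<|\rho^k|$ and $\sum_{i\le k}y_iz_i\equiv1\pmod{\rho^k}$. Then choose the integer $z_{k+1}$ so that $\sum_{i\le k+1}y_iz_i=1$. Replacing the last column of $G_{k+1}$ by $\mathbf z$ gives $\hat G_{k+1}$. When $k+1=n$, take $\hat G_n=G$ instead.

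*Step 2: Sizes.* We claim that all multipliers are at most $B^\kappa$ for an absolute constant $\kappa$. As long as this holds, Lemma 2.3 gives $\beta(G)\le B+\kappa n\log B$. Then $2+\log|\rho^k|\le(\kappa+2)B^2$, so the next multipliers are at most $((\kappa+2)B^2)^{\kappa_0}$. This is at most $B^\kappa$ if $\kappa\ge\kappa_0(2+\log(\kappa+2))$, which proves the claim.

Since $n\log B=n\log n+n\log(B/n)\le2B$, the entries of $C$ have $\mathcal O(B/n)$ bits and $\beta(G)=\mathcal O(B)$. The entries of $\mathbf z$ also have $\mathcal O(B)$ bits. Item 3 of Lemma 2.3, applied to columns, gives $\beta(\hat G_{k+1})=\mathcal O(B)$.

*Step 3: Cost.* Both $G_{k+1}$ and $\hat G_{k+1}$ arise by bordering $G_k$, so their adjugates are obtained from that of $G_k$ in $\mathcal O(n^2)$ operations. The $a_j$, the $\delta_j$, the new row, and $\mathbf z$ take $\mathcal O(n^2)$ further operations and one call to Lemma 2.4. All operands have $\mathcal O(B)$ bits. $\square$

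**3.4. Rounding Schur complements.** Let $G$ be as in Lemma 3.4. For an interval $\mathcal J=\{a+1,\dots,c\}$, let $S_{\mathcal J}$ be the Schur complement of $G_a$ in $G_c$, with $S_{\mathcal J}=G_c$ when $a=0$. This is a nonsingular rational matrix, and

$$S_{\mathcal J}^{-1}=G_c^{-1}(\mathcal J,\mathcal J). \tag{2}$$

The following lemma is the key to the factorization.

LEMMA 3.5. *Let $M=\hat G_c^{-1}\operatorname{diag}(\hat G_{a+1},I)$. Then $M(\mathcal J,\mathcal J)$ is unimodular, and its inverse $V_{\mathcal J}$ satisfies*

$$\operatorname{rank}(V_{\mathcal J}-S_{\mathcal J})\le2,\qquad\beta(V_{\mathcal J})=\mathcal O(B).$$

*For $\mathcal J=\{1,\dots,n\}$, $V_{\mathcal J}=G$.*

*Proof.* The matrix $M$ is unimodular, with $M^{-1}=\operatorname{diag}(\hat G_{a+1}^{-1},I)\,\hat G_c$. Since $a<c$, the block $\hat G_c(1{:}a+1,1{:}a)$ consists of the first $a$ columns of $\hat G_{a+1}$. Hence the leading $a\times a$ block of $M^{-1}$ is the identity. By Jacobi's identity, $\det M(\mathcal J,\mathcal J)=\pm1$.

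The matrices $M(\mathcal J,\mathcal J)$ and $\hat G_c^{-1}(\mathcal J,\mathcal J)$ differ only in their first column. For nonsingular $X$ and $Y$, we have $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, so inversion preserves the rank of a difference. In particular, $\hat G_c^{-1}-G_c^{-1}$ has rank at most one. By (2), $V_{\mathcal J}^{-1}-S_{\mathcal J}^{-1}$ has rank at most two, and so does $V_{\mathcal J}-S_{\mathcal J}$.

Lemma 2.3 gives $\beta(V_{\mathcal J})\le\beta(M)\le\beta(\hat G_c)+\beta(\hat G_{a+1})+n=\mathcal O(B)$. The last assertion follows from $\hat G_1=(1)$ and $\hat G_n=G$. $\square$

Now split $\mathcal J$ into an initial interval $\mathcal J_1$ and a final interval $\mathcal J_2$. Denote the corresponding blocks of $V_{\mathcal J}$ by $V_{11},V_{12},V_{21},V_{22}$, and write $V_1=V_{\mathcal J_1}$ and $V_2=V_{\mathcal J_2}$.

LEMMA 3.6. *There is a unimodular matrix $W_{\mathcal J}$ with $\operatorname{rank}(W_{\mathcal J}-I)\le14$ and entries of $\mathcal O(B)$ bits such that*

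$$V_{\mathcal J}=\begin{bmatrix}I&0\\V_{21}V_1^{-1}&I\end{bmatrix}\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}\begin{bmatrix}I&V_1^{-1}V_{12}\\0&I\end{bmatrix}W_{\mathcal J}. \tag{3}$$

*Moreover, $\beta(V_{21}V_1^{-1})$ and $\beta(V_1^{-1}V_{12})$ are $\mathcal O(B)$.*

*Proof.* The last assertion follows from Lemmas 2.3 and 3.5. Let $\tilde V$ be the product of the three block matrices in (3), and define $W_{\mathcal J}=\tilde V^{-1}V_{\mathcal J}$. The three matrices are unimodular, and their inverses have entries of $\mathcal O(B)$ bits. Hence $W_{\mathcal J}$ is unimodular with entries of $\mathcal O(B)$ bits.

The rank of $W_{\mathcal J}-I$ equals that of

$$\tilde V-V_{\mathcal J}=\begin{bmatrix}V_1-V_{11}&0\\0&V_2+V_{21}V_1^{-1}V_{12}-V_{22}\end{bmatrix}.$$

Partition $S_{\mathcal J}$ in the same way. The quotient property of Schur complements states that

$$S_{\mathcal J_1}-S_{11}=0,\qquad S_{\mathcal J_2}+S_{21}S_{\mathcal J_1}^{-1}S_{12}-S_{22}=0.$$

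Replace the seven matrices in these two identities, one at a time, by their integer counterparts. By Lemma 3.5, each replacement changes a left-hand side by a matrix of rank at most two. The two diagonal blocks above therefore have total rank at most 14. $\square$

**3.5. The factorization.** Algorithm 1 combines the preceding lemmas.

---

**Algorithm 1** Short Product Form.

1. Compute $A=UH$ with $U$ unimodular and $H$ in Hermite form.
2. Compute $G=CU$ and all $\hat G_k$ by Lemma 3.4.
3. Output the inverse of the entrywise form of $C$.
4. Call FACTOR$(\{1,\dots,n\})$.
5. Output the entrywise form of $H$.

FACTOR$(\mathcal J)$:

6. If $|\mathcal J|=1$, output a sign change if $V_{\mathcal J}=(-1)$, and return.
7. Split $\mathcal J$ into halves $\mathcal J_1,\mathcal J_2$ and form the matrices in (3).
8. Output a product form of the lower shear (Lemma 3.2).
9. Call FACTOR$(\mathcal J_1)$ and FACTOR$(\mathcal J_2)$.
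10. Output product forms of the upper shear (Lemma 3.2) and of $W_{\mathcal J}$ (Lemma 3.3).

---

*Proof of Theorem 3.1.* The case $n=1$ is trivial. By Lemma 2.5, $\beta(U)\le B$, so Lemma 3.4 applies with $2B$ in place of $B$. By (3) and induction, FACTOR$(\mathcal J)$ outputs a product form of $V_{\mathcal J}$ on the indices $\mathcal J$. Thus the whole output is a product form of $C^{-1}GH=A$. Proper scalings occur only in the form of $H$, so there are at most $n$ of them.

Line 3 outputs fewer than $n^2$ factors, each of weight $\mathcal O(B/n)$. Line 5 outputs weight $\mathcal O(nB)$ by Lemma 2.5. By Lemmas 3.2, 3.3, and 3.6, lines 6, 8, and 10 output weight $\mathcal O(|\mathcal J|B)$. The implied constant does not depend on the depth of $\mathcal J$, because $V_{\mathcal J}$ is defined directly from $G$. The intervals at one depth are disjoint, and there are $\mathcal O(\log n)$ depths. Hence the total weight is $\mathcal O(nB\log n)$.

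Lines 1 and 2 cost $n^3B$. Given $\hat G_c^{-1}$, only one column of $M(\mathcal J,\mathcal J)$ requires a multiplication. Thus the work associated with $\mathcal J$ costs $(n|\mathcal J|+|\mathcal J|^3)B$, and these terms sum to $\mathcal O(n^3B)$.

Finally, item 4 of Lemma 2.3 permits $B=\mathcal O(n\log(n\sigma))$. $\square$

**3.6. Using a product form to solve $A\mathbf x=\mathbf b$.** The determinant of $A$ is the product of the multipliers of the scalings. For integral $\mathbf b$, apply $F_1^{-1},\dots,F_s^{-1}$ in turn to $\det(A)\mathbf b$. After $t$ steps the vector is $F_{t+1}\cdots F_s\operatorname{adj}(A)\mathbf b$. Hence all operations are integral, and the final vector is $\det(A)\mathbf x$.

The same product form is valid modulo every integer coprime to $\det A$, because every scaling is then invertible. A modular solve takes a number of ring operations, including these inversions, at most proportional to the weight.

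## 4. Short product forms of sparse matrices.

The *column intersection graph* of $A$ has a vertex for each column, and two columns are adjacent if they have nonzeros in a common row. This graph bounds the fill of LU factorization under arbitrary row pivoting [9], and it underlies the column ordering used in [17]. A *tree decomposition* is a tree of vertex sets, called bags, such that every vertex and every edge lies in a bag and the bags containing any given vertex form a subtree.

THEOREM 4.1. *Let $A\in\mathbb Z^{n\times n}$ be nonsingular with entries of magnitude at most $\sigma$. Suppose that a tree decomposition of its column intersection graph is given, with at most $n$ bags, each of size at most $w$, where $2\le w\le n$. Then $A$ has a product form of weight*

$$\mathcal O(nw\log n\log w\log(n\sigma))$$

*with at most $n$ proper scalings, and this form is computable at cost $nw^3\log2\sigma$.*

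The proof follows the row merging scheme of sparse QR factorization [16], with unimodular transformations in place of orthogonal ones.

*Proof. Step 1: Symbolic phase.* The construction of Bodlaender and Hagerup [3] converts the decomposition, at cost $nw$, into a rooted binary one with depth $\mathcal O(\log n)$ and $\mathcal O(n)$ bags of size at most $3w$.

A column is *eliminated* at the highest node whose bag contains it. Number the columns according to a postorder of these nodes. The support of a row is a clique, so it lies in a bag. In particular, it lies in the bag of the deepest node at which one of its columns is eliminated. Assign the row to that node.

Let $A_t$ consist of the $m_t$ rows assigned to the subtree of $t$. Each row belongs to $\mathcal O(\log n)$ subtrees, so

$$\sum_tm_t=\mathcal O(n\log n). \tag{4}$$

*Step 2: Numeric phase.* Visit the nodes in postorder. Stack the rows assigned to $t$ with the blocks $K_{t'}$ passed up by its children, and call the result $\Phi_t$. If it has no rows, pass up an empty block. Otherwise compute the Hermite factorization

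$$\Phi_t=U_t\begin{bmatrix}R_t\\K_t\end{bmatrix},$$

where $R_t$ contains the rows whose pivots lie in columns eliminated at $t$. In the working matrix, this multiplies the rows holding $\Phi_t$ by $U_t^{-1}$. The rows $R_t$ are final, and $K_t$ is passed to the parent.

The columns eliminated at $t$ precede the other columns of its bag, and those other columns belong to the parent's bag. By induction, $\Phi_t$ is supported in the bag of $t$, and $K_t$ is supported in the bag of the parent. The rows of the working matrix remain independent. Hence $\Phi_t$ has full row rank $r_t\le\min(3w,m_t)$, and $K_t$ is empty at the root.

Stacking the $R_t$ in postorder gives a nonsingular matrix $R$ in row echelon form, which is therefore upper triangular. Thus $A$ is the product of the $U_t$, a permutation matrix, and $R$. On the columns of its bag, $R_t=[\,H_t\;\;Y_t\,]$, where $H_t$ is square and occupies the columns eliminated at $t$.

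*Step 3: Bit lengths.* Just before node $t$ is processed, unimodular row operations have transformed $A_t$ into

$$\begin{bmatrix}X&*\\0&\Phi_t\end{bmatrix}.$$

Here the first block column consists of the columns eliminated strictly below $t$, and $X$ has full row rank. So every maximal minor of $\Phi_t$, multiplied by a nonzero integer, is a maximal minor of $A_t$. By Hadamard's inequality, its magnitude is at most $(\sigma\sqrt n)^{m_t}$.

By Lemma 2.5, $\beta(R_t)$ and $\beta(K_t)$ are $\mathcal O(m_t\log(n\sigma))$. This bound comes directly from $A_t$, so its constant is the same at every node. Item 3 of Lemma 2.3 then gives $\beta(\Phi_t)=\mathcal O(m_t\log(n\sigma))$, and Lemma 2.5 gives the same for $\beta(U_t)$.

*Step 4: Weight and cost.* Let $B_t$ be a sufficiently large constant multiple of $m_t\log(n\sigma)$, rounded up. Theorem 3.1 factors $U_t$ with weight $\mathcal O(wB_t\log w)$.

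The matrix $R$ is the product, in reverse postorder, of the matrices obtained from the identity by inserting one block row $R_t$. On the indices of its bag, such a matrix equals

$$\begin{bmatrix}I&Y_t\\0&I\end{bmatrix}\begin{bmatrix}H_t&0\\0&I\end{bmatrix}.$$

Lemmas 3.2 and 2.5 factor these two matrices with weight $\mathcal O(wB_t)$. All the work at node $t$ costs $w^3B_t$. Summing over $t$ with (4) gives the stated weight and cost. Proper scalings arise only from the $n$ diagonal entries of $R$. $\square$

## 5. Optimality and consequences.

Subsection 5.1 proves the lower bound, and subsection 5.2 derives the bounds on word length. Subsection 5.3 bounds the entries that arise during the dense elimination. Subsection 5.4 compares the results with SLIP LU.

**5.1. Lower bound.** A counting argument shows that Theorems 3.1 and 4.1 leave only logarithmic factors in the worst case.

THEOREM 5.1. *Let $2\le w\le n$. There is a unimodular $n\times n$ matrix with entries of magnitude at most $\sigma$, whose column intersection graph has a tree decomposition with bags of size at most $w$, and all of whose product forms have weight at least*

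$$\frac{nw\log(2\sigma+1)}{8\log2n}.$$

*Proof.* Consider the unit upper triangular matrices whose off-diagonal nonzeros lie in positions with $0<j-i<w$. The sets of $w$ consecutive columns form a tree decomposition. There are $(w-1)(n-w/2)\ge nw/4$ free positions, and hence at least $(2\sigma+1)^{nw/4}$ such matrices.

The bit length of $|c|$ is at most $1+\log|c|$. At most $n^22^k\le(2n^2)^k$ elementary matrices have a multiplier of bit length $k$. An integer $t\ge1$ has $2^{t-1}$ compositions, so at most $(4n^2)^t/2$ product forms have total bit length $t$. Therefore at most $(2n)^{2s}$ product forms have weight at most $s$. Comparing the two counts proves the theorem. $\square$

**5.2. Word length in $\mathrm{SL}_n(\mathbb Z)$.** For $n\ge3$, let $\Gamma_n$ be the least number such that, for every $\sigma$, each matrix in $\mathrm{SL}_n(\mathbb Z)$ with entries of magnitude at most $\sigma$ is a product of at most $\Gamma_n\log2\sigma$ matrices $E_{i,j}(\pm1)$.

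COROLLARY 5.2. *Let $n\ge3$. Every matrix in $\mathrm{SL}_n(\mathbb Z)$ with entries of magnitude at most $\sigma$ is a product of $\mathcal O(n^2\log n\log(n\sigma))$ matrices $E_{i,j}(\pm1)$. Moreover, $\Gamma_n=\Omega(n^2/\log n)$ and $\Gamma_n=\mathcal O(n^2\log^2n)$.*

*Proof.* In the product form given by Theorem 3.1, all scalings are sign changes. Expand the row additions by Lemma 2.2. Moving a sign change past $E_{i,j}(\pm1)$ at most negates the multiplier, so the sign changes can be collected into one diagonal matrix of determinant one. Each pair of entries $-1$ in that matrix is produced by $(E_{i,j}(1)E_{j,i}(-1)E_{i,j}(1))^2$.

The upper bound on $\Gamma_n$ follows from $\log(n\sigma)\le\log n\log2\sigma$. The lower bound follows from Theorem 5.1 with $w=n$, since the matrices in its proof have determinant one. $\square$

**5.3. Bit length of intermediate entries.** Short multipliers do not imply short entries in the working matrix. For Algorithm 1, those entries stay within a factor $\mathcal O(\log n)$ of the usual worst-case bit length of IPGE.

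THEOREM 5.3. *Under the hypotheses of Theorem 3.1, let $A=F_1\cdots F_s$ be the output of Algorithm 1. Every intermediate matrix $F_{t+1}\cdots F_s$ has entries of $\mathcal O(B\log2n)$ bits.*

*Proof.* Call a sequence of factors *tame* if every product of consecutive factors in it has entries of $\mathcal O(B)$ bits. A factor of weight $x$ has row-sum norm at most $2^x$, so every sequence of total weight $\mathcal O(B)$ is tame. The entrywise form of a shear with entries of $\mathcal O(B)$ bits is also tame. The forms constructed in Lemmas 3.2 and 3.3 consist of boundedly many sequences of these two types, so they are tame.

The forms of $C^{-1}$ and $H$ are grouped by columns. A product of consecutive factors within a group has row-sum norm at most one plus the largest magnitude in that column of $C$ or $H$. The logarithms of these bounds sum to $\mathcal O(B)$, so both forms are tame.

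A final segment of the output consists of $\mathcal O(\log n)$ tame sequences and complete forms of matrices $V_{\mathcal J}$. Its product is thus a product of $\mathcal O(\log n)$ matrices with entries of $\mathcal O(B)$ bits. $\square$

**5.4. Relationship to SLIP LU.** Order the columns according to a tree decomposition as in Theorem 4.1. Then LU factorization creates $\mathcal O(nw)$ nonzeros in $\mathcal O(nw^2)$ operations [9]. Table 1 compares the resulting bounds for SLIP LU [17] with those of this paper. The dense case is $w=n$.

TABLE 1. *Worst-case bounds, omitting a factor $\log2\sigma$ and logarithmic factors.*

| | Storage in bits | Bit operations to factor |
|---|---|---|
| SLIP LU | $n^2w$ | $n^2w^2$ |
| Product form | $nw$ | $nw^3$ (expected) |

The quadratic storage of SLIP LU occurs already for constant $w$. For the tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $-1$, factored in its natural order, the $k$th pivot exceeds $2^k$. Thus the pivots alone occupy $\Omega(n^2)$ bits.

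## 6. Conclusion.

This paper shows that integer-preserving elimination does not require a factorization $n$ times longer than its input. Every nonsingular integer matrix has a product form whose weight is within logarithmic factors of its dense encoding length. For a column intersection graph with a given tree decomposition of bag size $w$, the weight is nearly proportional to $nw\log2\sigma$. The same construction determines, up to logarithmic factors, the dependence on the dimension in the Lubotzky–Mozes–Raghunathan bound for $\mathrm{SL}_n(\mathbb Z)$.

These results are asymptotic. The constants have not been optimized, and no computational comparison with SLIP LU is claimed. It remains open whether the logarithmic gap in Corollary 5.2 can be closed.

## Appendix A. Proof of Lemma 2.4.

We use the following consequence of Brun's sieve [12, Theorem 2.5]. There are absolute constants $\eta>0$ and $\tau\ge1$ such that, for $z\ge2$, any $\ell\ge z^\tau$ consecutive integers include at least $\eta\ell/\log z$ integers with no prime factor $p\le z$. By the Chinese remainder theorem, the same count holds for the integers that avoid one prescribed residue class modulo each prime $p\le z$.

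Choose $c_2,\dots,c_m$ in order. Let $a$ and $\delta$ be the partial sums before step $j$, and put $g=\gcd(N,a,a_j)$. It suffices to find $c$ such that

$$\gcd\big(N/g,\;a/g+c\,a_j/g\big)=1$$

and such that $\delta+c\delta_j\ne0$ unless $\delta=\delta_j=0$.

No prime factor of $N/g$ divides both $a/g$ and $a_j/g$. Each of these $\nu\le\log|N|$ primes therefore excludes at most one residue class of $c$. The condition on $\delta$ excludes at most one further value.

Take $z=z_0(2+\log|N|)^2$ for a large absolute constant $z_0$, and let $\ell=\lceil z^\tau\rceil$. At least $\eta\ell/\log z$ values $c\in[0,\ell)$ survive the primes $p\le z$. The larger primes and the condition on $\delta$ exclude at most

$$\nu(\ell/z+1)+1\le2\ell/\sqrt z\le\eta\ell/(2\log z)$$

values. Hence a fraction $\Omega(1/\log z)$ of the interval is admissible, and $\ell\le(2+\log|N|)^{\kappa_0}$ for a suitable $\kappa_0$.

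A candidate is tested with one gcd. Random trials succeed after $\mathcal O(\log2B)$ expected tests, and exhaustive search takes polynomial time. $\square$

## Appendix B. Proof of Lemma 2.5.

Let $d_1,\dots,d_r$ be the pivots of $H$, and let $d=\prod_jd_j\le\Delta$. The entries in column $j$ of $H_0$ have magnitude at most $d_j$. By Hadamard's inequality, every minor of $H_0$ has magnitude at most $r^{r/2}d$. By Jacobi's identity, every minor of $H_0^{-1}$ then has magnitude at most $r^{r/2}$.

Let $F_0$ consist of the pivot columns of $F$. Then $U=F_0H_0^{-1}$, and the Cauchy–Binet formula gives the bound on $\beta(U)$.

The matrix $H_0^{-1}H$ contains an identity submatrix of order $r$. Each of its nonzero minors therefore equals one of its maximal minors up to sign, and has magnitude at most $\Delta/d$. Applying Cauchy–Binet to $H=H_0(H_0^{-1}H)$ bounds the minors of $H$ by $2^rr^{r/2}\Delta$.

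A column of $H_0$ with $d_j=1$ is a unit vector and contributes no factors. Any other column contributes at most $r$ factors, each of weight at most $2\log d_j$. The entrywise form thus has weight at most $2r\log d$.

For the cost, IPGE finds the pivot columns and $d=|\det F_0|$. Given $d$, the Hermite form $H_0$ of $F_0$ takes $\mathcal O(r^3)$ arithmetic and gcd operations modulo divisors of $d$ [5, 11]. Finally, compute $U=F_0H_0^{-1}$ and $H=U^{-1}F$ by IPGE and matrix multiplication. $\square$

## Appendix C. Proof of Lemma 3.3.

Constants in this proof may depend on $r$.

*Step 1: One column.* Let $\mathbf v\in\mathbb Z^m$ be nonzero with entries of $\mathcal O(B)$ bits, and let $m\ge2$. After an interchange, assume $v_1\ne0$. Perform the following three stages.

1. Using Lemma 2.4 with $N=v_1$, add multiples of rows $3,\dots,m$ to row 2 so that the first two entries have gcd $g=\gcd(v_1,\dots,v_m)$.
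2. Transform these two entries into $(g,0)$ by the Euclidean algorithm, with boundedly many sign changes and interchanges.
3. Clear the other entries by subtracting multiples of row 1.

The first and third stages are shears with one row and one column, respectively, and with entries of $\mathcal O(B)$ bits. Their entrywise forms have weight $\mathcal O(mB)$. The second stage has $\mathcal O(B)$ nonzero quotients, whose product is at most the larger of its two inputs. Its weight is therefore $\mathcal O(B)$. Each stage and its inverse have entries of $\mathcal O(B)$ bits.

*Step 2: Bounded rank.* Let $X$ be an integer matrix with $m$ rows, rank at most $r$, and entries of $\mathcal O(B)$ bits. Apply Step 1 to its first nonzero column, and repeat on the remaining rows. After at most $r$ rounds, this gives a unimodular matrix $P$ such that $PX$ is in row echelon form. Bit lengths grow by a constant factor in each round. Hence $P$ and $P^{-1}$ have entries of $\mathcal O(B)$ bits and product forms of weight $\mathcal O(mB)$.

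*Step 3: Conjugation.* Apply Step 2 to $X=W-I$. At most the first $r$ rows of $PXP^{-1}$ are nonzero, so

$$PWP^{-1}=\begin{bmatrix}W_1&W_2\\0&I\end{bmatrix}=\begin{bmatrix}I&W_2\\0&I\end{bmatrix}\begin{bmatrix}W_1&0\\0&I\end{bmatrix},$$

where $W_1$ is unimodular of order at most $r$ and all entries have $\mathcal O(B)$ bits.

The entrywise form of the shear has weight $\mathcal O(mB)$. Step 2, applied to $W_1$, reduces it with weight $\mathcal O(B)$ to a triangular matrix whose entrywise form has weight $\mathcal O(B)$. Together with the forms of $P^{-1}$ and $P$, this gives a product form of $W$ of weight $\mathcal O(mB)$.

The construction uses boundedly many matrix products, Euclidean algorithms, and calls to Lemma 2.4, so its cost is $m^3B$. $\square$
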